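# TEAL: A Throttled Queuing Reduction with Near-Optimal Network Cost for Cooperative $k$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $m$ agents plays a common stochastic $k$-armed bandit. Howson, Filippi and Pike-Burke showed that any single-agent algorithm with regret $S$ can be run on the network with group regret at most $S+3D\sum_a\Delta_a$, where $D$ is the total distance from a leader to the other agents. We give a reduction that keeps this guarantee and is also sublinear in $D$ per action. If the rewards have a known bounded moment of order $p\in(1,2]$, its group regret is at most $(1+\epsilon)S+\tilde O\big(k(D/\epsilon)^{1/p}+W\big)$ for all $\epsilon\in(0,1]$ at once, where $W\le 3D$ is a start-up cost. For bounded rewards and fixed $\epsilon$, the additive term falls from $kD$ to $\tilde O(k\sqrt D+\min\{D,m\sqrt k\})$. We also prove graph-dependent lower bounds. At $\epsilon=0$, an additive term of order $kD$ is necessary on every graph. For small $\epsilon>0$, our trade-off is optimal up to logarithmic factors on stars, paths, grids and all vertex-transitive graphs.

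## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses one of $k$ actions and observes a random reward. Algorithms for this problem have been tailored to many kinds of tails, priors and structure (Lattimore and Szepesvári, 2020).

When many learners face the same problem and can communicate over a network, one would like to reuse these algorithms without a new analysis for each. The QuACK reduction of Howson et al. (2024) does this. For any algorithm $\pi$ with single-agent regret $S_\pi$, their Theorem 1 bounds the group regret after $n$ rounds by
$$R_G(n)\le S_\pi(mn)+3D\sum_a\Delta_a. \tag{1}$$
The additive term can be of order $km$ on a star and $km^2$ on a cycle, while the first term is typically logarithmic in $mn$. We ask how much of this network cost a reduction really has to pay.

### 1.1 Related Work

*Reductions.* Joulani et al. (2013) handle delayed feedback by feeding a base algorithm from queues of stored rewards. Mandel et al. (2015) let a heuristic choose some of the plays while the base algorithm waits. Howson et al. (2024) bring queues to networks, and we keep their leader, queues and shortest-path routing. All three pay an additive term proportional to the number of actions times the delay. Qiu et al. (2026) give a reduction for a different, adversarial, distributed problem.

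*Specific algorithms.* Gossip methods have additive terms governed by a spectral gap (Martínez-Rubio et al., 2019). Wang et al. (2020) leave all exploration to a leader, and Dubey and Pentland (2020) treat heavy tails. The strongest diameter-free bounds we know are those of Barnea et al. (2025) for cooperative successive elimination with bounded rewards. With $\mathcal R=\sum_{\Delta_a>0}\ln(n)/\Delta_a$, they bound each agent's regret by $O(\mathcal R/m+k^2+k\sqrt{\ln n})$, and by $O(\mathcal R/m+k\ln n)$ for a randomised variant. They also prove an individual lower bound of order $\sqrt{kn/m}+\sqrt k$. Summed over agents, the additive terms in their upper bounds are at least $km$.

*Borrowed techniques.* Our exploration subroutine is a version of the randomised algorithm of Barnea et al., which builds on Even-Dar et al. (2006). It uses the truncated mean of Bubeck et al. (2013). Our budgets follow the rent-or-buy principle (Karlin et al., 1988). Our lower bound combines pointer chasing (Nisan and Wigderson, 1993) with the hidden-arm argument of Auer et al. (2002).

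### 1.2 Contributions

- We introduce TEAL, a reduction that varies the number of agents serving the base algorithm. Theorem 1 shows that it satisfies (1), with the same constant, together with a second bound. For bounded rewards the second bound is
$$R_G(n)\le S+\tilde O\Big((k^2DS)^{1/3}+k\sqrt D+\min\{D,m\sqrt k\}\Big),\qquad S=S_\pi(mn).$$
Throughout, $\tilde O$ hides powers of $\ln(4kD)$ only, and nothing that depends on $n$.
- Section 4 shows that TEAL with UCB also improves on the group regret implied by Barnea et al. (2025), and gives a bound for heavy tails.
- Howson et al. (2024) ask for graph-dependent lower bounds. Theorem 2 gives such bounds for the cost of a reduction. They show that the order of (1) cannot be improved without both a term growing with $S$ and a moment of order above one. They also show that TEAL's trade-off is near optimal.

## 2 Problem Setting

There are $k\ge2$ actions. The $m\ge 2$ agents are the vertices of a connected undirected graph $G$ with distances $d_{uw}$ and diameter $d$. In each round, every agent chooses an action, observes a reward and sends messages to its neighbours. We call an agent–round pair $x=(w,t)$ a *play* and write $A_x$ for its action.

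**Assumption 1.** Each play of action $a$ returns an independent sample from a law $P_a$ with mean $\mu_a$. For a known $p\in[1,2]$, we have $\mathbb E_{X\sim P_a}|X|^p\le1$ for all $a$.

Any other known moment bound reduces to this one by scaling. Up to scale, $p=1$ is the assumption of Howson et al. (2024). We write $\gamma=1-1/p\in[0,\frac12]$.

**Assumption 2.** Messages cross one edge per round. Write $(u,s)\prec(w,t)$ if $s+\max\{d_{uw},1\}\le t$. Then $A_x$ may depend only on internal randomness and on the rewards of plays $x'\prec x$.

The relation $\prec$ is transitive. The number $N_x$ of plays that precede $x=(w,t)$ satisfies
$$N_x+1=\sum_u(t-d_{uw})_+. \tag{2}$$

Fix a leader $v$, put $d_w=d_{vw}$, and number the agents so that $0=d_1\le\dots\le d_m$. Let
$$D_j=\sum_{w\le j}d_w,\qquad D=D_m,\qquad \iota=4\ln(4kD).$$
Note that $m-1\le D$ and $d\le D$. As in QuACK, the leader and a shortest-path tree are set up in advance. Each agent knows its number, its distance to the leader, $m$ and $D$. The letters $c$ and $C$ denote positive universal constants.

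### 2.1 Measuring Performance

Let $\Delta_a=\max_b\mu_b-\mu_a\in[0,2]$ and $\Sigma=\sum_a\Delta_a$. The group regret is
$$R_G(n)=\mathbb E\sum_{w=1}^m\sum_{t=1}^n\Delta_{A_{(w,t)}}.$$
The regret of a single-agent algorithm $\pi$ over $T$ rounds in the same environment is $S_\pi(T)$.

Some plays occur before much information can reach them. We define the early plays and the *start-up cost* by
$$\mathcal X=\{(w,t):t\le d_w+\lceil D/m\rceil\},\qquad W=\sum_{x\in\mathcal X}\min\Big\{1,\Big(\frac{k}{N_x+1}\Big)^{\gamma}\Big\}.$$
We have
$$W\le 3D,\qquad\text{and}\qquad W\le 2m\sqrt k\,\ln(2em)\quad\text{if }p=2. \tag{3}$$
The first bound holds because $|\mathcal X|\le 2D+m-1$. For the second, early plays have $t\le2d\le 2m$. The $i$-th nearest other agent is within distance $i$, so (2) gives $N_x+1\ge t\min\{t,m\}/2\ge t^2/4$. Now sum $2\sqrt k/t$ over agents and rounds.

## 3 A Black-Box Reduction

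When $\pi$ asks for an action whose queue is empty, QuACK sends the whole network to fetch it. Up to $2D$ rewards are then in transit, and $\pi$ may never use them. A smaller team wastes less, but the remaining agents must play something else in the meantime.

TEAL (*throttled enqueuing at a leader*) lets those agents run an elimination algorithm. It charges a bound on their regret to the action being fetched, and enlarges that action's team as the charge grows. It uses two subroutines.

**Exploring a set $\mathcal C$.** Draw $Z$ uniformly from all $k$ actions. If $Z\in\mathcal C$, play $Z$. Otherwise play a uniform element of $\mathcal C$, or any action if $\mathcal C$ is empty. The resulting *probe* records $Z$, together with the reward $Y$ if $Z\in\mathcal C$.

**Testing a set $\mathcal C$ with $N$ probes.** For $a\in\mathcal C$ compute
$$\hat\mu_a=\frac kN\sum_{i=1}^N Y_i\,\mathbf 1\Big\{Z_i=a,\ |Y_i|\le\Big(\frac N{k\iota}\Big)^{1/p}\Big\},\qquad r(N)=6\Big(\frac{k\iota}{N+1}\Big)^\gamma,$$
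with $\hat\mu_a=0$ if $N=0$. Remove every $a$ for which $\hat\Delta_a=\max_{b\in\mathcal C}\hat\mu_b-\hat\mu_a$ exceeds $4r(N)$, and give it the *label* $\min\{2,\hat\Delta_a/2\}$. We only test $\mathcal C$ with probes made while exploring supersets of $\mathcal C$, so all required rewards are available.

The parameters are
$$\kappa=\max\Big\{\frac32,\frac k{10}\Big\},\qquad n_0=\Big\lfloor\frac{\kappa D}m\Big\rfloor,\qquad \theta_i=216\Big(\frac{k\iota}{kD+i}\Big)^\gamma,\qquad B^0=D\theta_0 .$$

**Algorithm 1 (TEAL).**

*Stage 1* consists of the plays $\mathcal B=\{(w,t):t\le n_0+d_w\}$. At $x\in\mathcal B$, the agent takes the actions not removed at any play $x'\prec x$. It tests this set with the probes of those $N_x$ plays and explores the resulting set $\mathcal C_x$.

*Transition.* In round $n_0+1$, the leader performs the same test with the $N_0=N_{(v,n_0+1)}$ probes it holds, and obtains a set $\mathcal C$. It sets $\ell_a=0$ for $a\in\mathcal C$. For $a\notin\mathcal C$, it sets $\ell_a$ to the label from the earliest removal of $a$ that it knows. These values never change. It then sets $y=0$ and $B_a=B^0$ for every $a$.

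*Stage 2.* In each round $t>n_0$, the leader does the following.

1. Put the rewards received from Stage 1 plays and from requests into first-in, first-out queues, one for each action.
2. Append the Stage 2 probes received to its list, which begins with the $N_0$ probes above. Test $\mathcal C$ with the list.
3. Feed $\pi$ from the queues until it has selected an action $a$ whose queue is empty. This selection stays pending.
4. Let $j\ge1$ be the largest index with $\ell_aD_j\le4B_a$.
5. Send agents $1,\dots,j$ a *request* to play $a$. Send each other agent an *exploration order* to explore $\mathcal C$.
6. Add $\theta_{y+1}+\dots+\theta_{y+m-j}$ to the budget $B_a$, and then add $m-j$ to $y$.

### 3.1 Message-Passing Protocol

In Stage 1, agents forward all probes and removals to their neighbours. By the triangle inequality, any play that precedes $(v,n_0+1)$ or a play of $\mathcal B$ is itself in $\mathcal B$. The tests above are therefore well defined.

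In Stage 2, the leader sends $(a,j,\mathcal C)$ down the shortest-path tree. Follower $w$ carries out the instruction of round $t$ in round $t+d_w$, and the result reaches the leader in round $t+2d_w$. In particular, its first instruction arrives just as its Stage 1 ends.

The *arrival order* lists plays $(w,t)$ by $t+\max\{d_w,1\}$, with ties broken by round and then by agent. The leader fills its queues and its list in this order. By the triangle inequality, $x'\prec x$ implies that $x'$ is listed before $x$.

### 3.2 Theoretical Analysis

Let $T_a'$ count the selections of $a$ by $\pi$, including a pending one, and put $\hat S=\sum_a\Delta_aT'_a$. Let $F_a$ count the Stage 1 plays of $a$ and $Q_a$ the requests for $a$. Let $j_a$ be the team size at the last request for $a$, with $j_a=1$ if there is none. Unless stated otherwise, $B_a$ and $y$ denote final values. The total charge is
$$\Phi=\sum_{i=1}^y\theta_i=\sum_a(B_a-B^0).$$
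Instructions that fall after round $n$ are counted as if carried out, which only overestimates the regret. If $n\le n_0$, then $Q_a=y=0$ and the statements about labels are not needed.

The following lemmas are proved in Appendix A. The first two adapt Lemmas 1 and 2 of Howson et al. (2024) to teams of varying size.

**Lemma 1.** $\mathbb E\hat S\le S_\pi(mn)$.

**Lemma 2.** In every run and for every action $a$:

1. $Q_a\le T_a'+2D_{j_a}$ and $F_a+Q_a\le T_a'+\max\{2D,|\mathcal B|\}$;
2. $B_a-B^0\le\ell_aD/4$, and $y\le kD^2$.

Next, the labels and the prices $\theta_i$ are accurate with high probability.

**Lemma 3.** There is an event $\mathcal E$ of probability at least $1-1/(32k^2D^2)$ on which the following hold.

1. Every Stage 1 set $\mathcal C_x$ is non-empty. Its gaps are at most $6r(N_x)$ and their average is at most $3\Sigma/k$.
2. If $\ell_a>0$ then $\ell_a\le\Delta_a\le3\ell_a$. If $\ell_a=0$ then $\Delta_a\le\theta_0$.
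3. The $i$-th exploration order leads to an action with gap at most $\theta_i$.

The central step is that the network can only be throttled for long if $\pi$ itself incurs much regret. Put
$$\Gamma=k\,\iota^\gamma D^{1/p}.$$

**Lemma 4.** On $\mathcal E$,
$$\sum_a\Delta_aQ_a+\Phi\le\hat S+C\Big(\Gamma+(\Gamma^p\hat S)^{\frac1{p+1}}\Big).$$

**Theorem 1.** Let Assumptions 1 and 2 hold. For every leader, single-agent algorithm $\pi$ and horizon $n$, TEAL satisfies, with $S=S_\pi(mn)$,
$$R_G(n)\le S+\min\Big\{3D\sum_a\Delta_a,\ \ C\Big(\Gamma+(\Gamma^pS)^{\frac1{p+1}}+\iota^\gamma W\Big)\Big\}.$$

*Proof.* Let $\hat R$ be the sum of the gaps of all plays. By Lemma 1, it suffices to bound $\mathbb E[\hat R-\hat S]$.

We have $|\mathcal B|=mn_0+D\le(\kappa+1)D\le2kD$. By Lemma 2, every run satisfies
$$\hat R-\hat S\le(2D+2kD+kD^2)\Sigma\le4kD^2\Sigma .$$
The complement of $\mathcal E$ therefore contributes at most $\Sigma/(8k)\le\min\{D\Sigma/4,1\}$. On $\mathcal E$, Lemma 3(3) gives
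$$\hat R\le\sum_a\Delta_a(F_a+Q_a)+\Phi. \tag{4}$$

*First bound.* On $\mathcal E$, Lemmas 2(2) and 3(2) give $\Phi\le D\Sigma/4$. It remains to show that the sum in (4) contributes at most $\frac52D\Sigma$ beyond $\hat S$.

If $k\le15$, then $|\mathcal B|\le\frac52D$ and this follows from Lemma 2(1). If $k>15$, the requests contribute at most $2D\Sigma$. Given a non-empty $\mathcal C_x$, a Stage 1 action is uniform on $\mathcal C_x$. Also, $\mathcal E$ is contained in the event that $\mathcal C_x$ is non-empty with average gap at most $3\Sigma/k$. Hence $\mathbb E[\Delta_{A_x}\mathbf 1_{\mathcal E}]\le3\Sigma/k$, and Stage 1 contributes at most $(k/10+1)D\cdot3\Sigma/k\le D\Sigma/2$.

In both cases the total is at most $(\frac14+\frac14+\frac52)D\Sigma=3D\Sigma$.

*Second bound.* A play in $\mathcal B\setminus\mathcal X$ has the form $x=(w,t)$ with $t=d_w+\lceil D/m\rceil+s$ and $1\le s\le n_0$. By (2), $N_x+1\ge mt-md_w-D\ge ms$. Since $mn_0\le kD$,
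$$\sum_{x\in\mathcal B\setminus\mathcal X}\Big(\frac k{N_x+1}\Big)^\gamma\le m\sum_{s=1}^{n_0}\Big(\frac k{ms}\Big)^\gamma\le2k^\gamma(mn_0)^{1/p}\le2kD^{1/p}.$$
Lemma 3(1) and $\Delta_a\le2$ now give $\sum_a\Delta_aF_a\le36\iota^\gamma W+72\Gamma$ on $\mathcal E$. Insert this and Lemma 4 into (4). Jensen's inequality and Lemma 1 complete the proof. ∎

**Corollary 1.** For all $\epsilon\in(0,1]$ simultaneously, TEAL satisfies
$$R_G(n)\le(1+\epsilon)S_\pi(mn)+C\iota^\gamma\Big(k\min\big\{D,(D/\epsilon)^{1/p}\big\}+W\Big).$$

*Proof.* The weighted AM–GM inequality gives $C(\Gamma^pS)^{1/(p+1)}\le\epsilon S+C^{1+1/p}\,\Gamma\epsilon^{-1/p}$. Apply this to the second bound of Theorem 1, and use $\Sigma\le 2k$ in the first. ∎

## 4 Instances of TEAL

### 4.1 Bounded Rewards

Rewards in $[0,1]$ satisfy Assumption 1 with $p=2$. UCB has $S_\pi(T)\le\sum_{\Delta_a>0}16\ln(T)/\Delta_a+3\Sigma$ (Lattimore and Szepesvári, 2020, Theorem 7.1). Corollary 1 and (3) give the following.

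**Corollary 2.** For all $\epsilon\in(0,1]$, TEAL with UCB satisfies
$$R_G(n)\le(1+\epsilon)\sum_{\Delta_a>0}\frac{16\ln(mn)}{\Delta_a}+\tilde O\Big(k\sqrt{D/\epsilon}+\min\{D,m\sqrt k\}\Big).$$

The table compares worst-case additive terms in the group regret, for fixed $\epsilon$ and ignoring logarithms.

| Graph | QuACK (any $\pi$) | Barnea et al. (elimination) | TEAL (any $\pi$) |
|---|---|---|---|
| Star | $km$ | $km$ | $k\sqrt m+m$ |
| Square grid | $km^{3/2}$ | $km$ | $km^{3/4}+m\sqrt k$ |
| Cycle | $km^2$ | $km$ | $km$ |

Since $D\le md$, TEAL gains a factor of at least $\min\{\sqrt{m/d},\sqrt k\}$ over $km$ on every graph, up to logarithms. Barnea et al. also control individual regret, which we do not.

### 4.2 Heavy-Tailed Bandits

For $p>1$, robust UCB with the truncated mean has $S_\pi(T)=O_p\big(\sum_{\Delta_a>0}\Delta_a^{-1/(p-1)}\ln T+\Sigma\big)$ (Bubeck et al., 2013). We apply Corollary 1 with $\epsilon=1$.

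**Corollary 3.** TEAL with robust UCB satisfies
$$R_G(n)\le O_p\Big(\sum_{\Delta_a>0}\frac{\ln(mn)}{\Delta_a^{1/(p-1)}}\Big)+\tilde O\big(kD^{1/p}+D\big).$$

The corresponding additive term in Howson et al. (2024) is of order $kD$ in the worst case.

## 5 Lower Bounds

In this section the leader is chosen to minimise $D$. Let $\mathrm{Cost}_\epsilon$ be the infimum of the numbers $K$ with the following property. For every $\pi$ and $n$, some cooperative algorithm satisfies
$$R_G(n)\le(1+\epsilon)S_\pi(mn)+K$$
in all environments that obey Assumption 1. The cooperative algorithm may depend arbitrarily on $G$, $\pi$ and $n$. It may use shared randomness and unlimited messages, and it need not simulate $\pi$.

Put $\lambda=D/(md)\le1$. The distance sums of two vertices at distance $d$ add up to at least $md$, so $\lambda\ge\frac12$ on vertex-transitive graphs. Direct computation gives $\lambda\ge\frac14$ on stars, paths and square grids.

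**Theorem 2.** For every connected $G$, $k\ge8$, $p\in[1,2]$ and $0<\epsilon\le2^{-16}\lambda$,
$$\mathrm{Cost}_\epsilon\ge c\,k\min\big\{D,\ \lambda^2(D/\epsilon)^{1/p}\big\}\qquad\text{and}\qquad \mathrm{Cost}_\epsilon\ge c\,\lambda^3\iota^{-3/2}\,W.$$
For $p=2$, both bounds hold even when the rewards lie in $[-1,1]$.

*Proof.* See Appendix A.5. ∎

For $k\geq 8$, this has three consequences.

- Letting $\epsilon\to0$ and using (1) gives $\mathrm{Cost}_0=\Theta(kD)$ on every graph. So a term that grows with $S$ cannot be avoided in the second bound of Theorem 1.
- If $p=1$ and $\epsilon\le2^{-16}\lambda^2$, then $\mathrm{Cost}_\epsilon=\Theta(kD)$. So first moments alone allow no improvement in order.
- If $\lambda$ is bounded below, the additive term in Corollary 1 is within a factor $O(\iota^2)$ of $\mathrm{Cost}_\epsilon$ for every $\epsilon$ in the stated range. One algorithm attains this whole curve.

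## 6 Conclusion

Varying the number of agents that serve the base algorithm lowers the network cost per action from $D$ to about $(D/\epsilon)^{1/p}$, and keeps the original guarantee. The new rate is optimal up to logarithms when the average distance is comparable to the diameter.

Several questions remain. We do not know the exact trade-off when $\lambda$ is small. Our lower bound concerns reductions that work for every $\pi$, and a particular $\pi$ may be cheaper to distribute. TEAL needs a known moment bound and real-valued rewards, so it does not cover duelling feedback. It also floods the network during Stage 1. We have not optimised the constants in the second bound or evaluated the algorithm experimentally.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

Reveal the plays in arrival order. The action of a play, and whether its reward will be queued, are determined by internal randomness and earlier rewards. The law of the run is therefore unchanged if the $i$-th queued play of $a$ receives the $i$-th entry of an independent stack of i.i.d. samples from $P_a$ (Lattimore and Szepesvári, 2020, Section 4.6).

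The queues deliver each stack in order. So the selections of $\pi$ are a prefix of those it would make alone on the same stacks. The leader receives at most $m(n-1)$ rewards, so this prefix has length at most $m(n-1)+1\le mn$. Gaps are non-negative, and taking expectations proves the claim. ∎

### A.2 Proof of Lemma 2

*Part 1.* If $a$ is never requested, then $Q_a=0$ and $F_a\le|\mathcal B|$.

Otherwise, let $t$ be the last round in which $a$ is requested. Its queue is then empty and one selection of $a$ is pending. So at most $T_a'-1$ rewards have entered this queue.

Consider the Stage 1 plays and requested plays of $a$ whose rewards have not yet arrived. The leader has one, in round $t$. Those of follower $w$ lie in rounds $t-d_w+1,\dots,t+d_w$, so there are at most $2d_w$. Hence $F_a+Q_a\le T_a'+2D$.

Since $\ell_a$ is fixed and $B_a$ never decreases, no agent $w>j_a$ has ever been asked for $a$. Counting only requests gives $Q_a\le T_a'+2D_{j_a}$.

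*Part 2.* The budget of $a$ changes only when $j<m$, which requires its current value to be below $\ell_aD/4$. It then rises by at most $(m-1)\theta_0\le B^0$. This proves the first claim.

Since $\ell_a\le2$, it follows that $\Phi\le kD/2$. If $y>kD^2$, then $kD+y\le 2y$. Using $\iota\ge1$ and $\gamma\le\frac12$, we would get $\Phi\ge y\theta_y\ge216\,y\sqrt{k/(2y)}>kD$, a contradiction. ∎

### A.3 Proof of Lemma 3

*Independence.* Attach to each play $x$ an independent pair $(Z_x,Y_x)$, with $Z_x$ uniform and $Y_x\sim P_{Z_x}$ given $Z_x$. An agent exploring at $x$ uses $Z_x$, and receives $Y_x$ if $Z_x$ is in its set. Generate all other rewards from separate independent variables.

A Stage 1 test uses the pairs of a deterministic set of plays, so they are i.i.d. The leader's list is a subsequence of the pairs in arrival order. Whether a play is selected for the list is determined before its pair is revealed. By optional skipping, the list is also i.i.d. once it is extended by fresh pairs to an infinite sequence.

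*Concentration.* Fix an action $a$ and $N\ge1$ i.i.d. pairs. Put $\tau=(N/(k\iota))^{1/p}$. The variable $kY\mathbf 1\{Z=a,|Y|\le\tau\}$ is bounded by $k\tau$, has variance at most $k\tau^{2-p}$, and has mean within $\tau^{1-p}$ of $\mu_a$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\hat\mu_a-\mu_a|\le\tau^{1-p}+\sqrt{\frac{2k\tau^{2-p}\iota}N}+\frac{4k\tau\iota}{3N}\le4\Big(\frac{k\iota}N\Big)^\gamma\le r(N).$$
For $N=0$, the bound $|\hat\mu_a-\mu_a|\le r(0)$ always holds.

Let $\mathcal E$ be the event that this bound holds for every action, in every Stage 1 test and for every prefix of the extended list of length $N_0,\dots,N_0+kD^2$. By Lemma 2(2), this covers all tests that TEAL performs. There are at most $4kD^2$ sets of pairs involved, so
$$\mathbb P(\mathcal E^c)\le8k^2D^2e^{-\iota}=1/(32k^2D^2).$$

*Parts 1 and 2.* Work on $\mathcal E$. If a tested set contains an optimal action, then $|\hat\Delta_a-\Delta_a|\le2r(N)$ for all its members. By induction, optimal actions are never removed. Every survivor has $\Delta_a\le6r(N)$, and every removed action has
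$$2r(N)<\hat\Delta_a/2\le\Delta_a\le3\hat\Delta_a/2 .$$
Since $\Delta_a\le2$, its label equals $\hat\Delta_a/2$. This proves Part 2 for $\ell_a>0$.

An action outside $\mathcal C_x$ was removed by a test with at most $N_x$ probes. Its gap therefore exceeds $2r(N_x)$, which is at least one third of the average gap in $\mathcal C_x$. Summing over all actions proves Part 1.

By (2),
$$N_0+1\ge m(n_0+1)-D>(\kappa-1)D\ge\max\{D/2,\ kD/30\}. \tag{5}$$
Thus $\ell_a=0$ implies $\Delta_a\le6r(N_0)\le\theta_0$, which completes Part 2.

*Part 3.* Let $y_t$ count the exploration orders issued up to and including round $t$, and let $N_t'$ be the length of the list in round $t$. At most $2d_w$ orders to follower $w$ are unanswered, so $N_t'\ge N_0+(y_t-2D)_+$. With (5), this gives $y_t\le4(N_t'+1)$ and $kD\le30(N'_t+1)$.

If the $i$-th order is issued in round $t$, its gap is therefore at most
$$6r(N_t')\le36\Big(\frac{34k\iota}{kD+y_t}\Big)^\gamma\le\theta_{y_t}\le\theta_i .\qquad∎$$

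### A.4 Proof of Lemma 4

Put $\bar\Gamma=2kB^0=432\,\Gamma$ and $R_Q=\sum_a\Delta_aQ_a$.

*The budgets bound the unused requests.* If $\ell_a>0$, then $2\Delta_aD_{j_a}\le6\ell_aD_{j_a}\le24B_a$. If $\ell_a=0$, then $2\Delta_aD_{j_a}\le2\theta_0D\le2B_a$. By Lemma 2(1),
$$R_Q\le\hat S+24\sum_aB_a=\hat S+12\bar\Gamma+24\Phi. \tag{6}$$
If $y=0$ we are done, so assume $y\ge1$.

*The requests bound the budgets.* Consider a round with pending action $a$ and team size $j<m$. Let $B$ be the budget of $a$ at the start of the round. The quantity $D_{j+1}$ is the sum of the $j$ smallest of the $m-1$ follower distances, so
$$4B<\ell_aD_{j+1}\le\Delta_a\frac{jD}{m-1},\qquad\text{and hence}\qquad (m-j)B\le\frac{\Delta_a\,jD}4 .$$

Let $z$ and $z'=z+m-j$ count the exploration orders charged to $a$ before and after this round. Every price is at least $\theta_y$, and $B^0\ge(m-1)\theta_y$. Thus $B\ge B^0+z\theta_y\ge z'\theta_y$, which gives
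$$\theta_y(z'^2-z^2)\le2(m-j)z'\theta_y\le\Delta_a\,jD/2.$$

This round issues $j$ requests for $a$. Summing over rounds, the number $y_a$ of orders charged to $a$ satisfies $\theta_yy_a^2\le D\Delta_aQ_a/2$. Since $y=\sum_ay_a$, the Cauchy–Schwarz inequality gives
$$2\theta_yy^2\le kD\,R_Q. \tag{7}$$

*Combining the two.* For $i\le y$ we have $kD+i\ge(i/y)(kD+y)$, so $\theta_i\le(y/i)^{1/2}\theta_y$. Summing,
$$\Phi\le2y\theta_y\le432(k\iota)^\gamma y^{1/p}.$$
Use the first of these bounds on one factor of $\Phi^{p+1}$ and the second on $\Phi^p$. Then (7) and (6) give
$$\Phi^{p+1}\le432^p(k\iota)^{p-1}\cdot2\theta_yy^2\le\bar\Gamma^pR_Q\le\bar\Gamma^p(\hat S+12\bar\Gamma+24\Phi).$$
If $\Phi\ge50\bar\Gamma$, then $\bar\Gamma^p(12\bar\Gamma+24\Phi)\le\Phi^{p+1}/2$. Hence
$$\Phi\le\max\Big\{50\bar\Gamma,\ (2\bar\Gamma^p\hat S)^{\frac1{p+1}}\Big\}.$$
Substituting into (6) proves the lemma. ∎

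### A.5 Proof of Theorem 2

We hide the optimal action behind a chain of rare signals. A single agent moves on as soon as it sees a signal. A network must either keep sampling until the news has spread, or spend many plays on actions that it cannot yet tell apart.

**Reward laws.** Given $L\ge1$ and $b\in(0,\frac12]$, put $\Delta=bL^{-\gamma}$. Let $(\alpha,\sigma)=(1,1)$ if $p=2$, and $(\alpha,\sigma)=(1/L,L^{1/p})$ otherwise. For $0\le\mu\le\Delta$, let $\nu_\mu$ put mass $\alpha/2\pm\mu/(2\sigma)$ on $\pm\sigma$ and the remaining mass on $0$. This law has mean $\mu$ and $p$-th absolute moment $1$. With $z=\mu/(\alpha\sigma)\le\frac12$,
$$\mathrm{KL}(\nu_0\|\nu_\mu)=-\tfrac\alpha2\ln(1-z^2)\le\alpha z^2\le b^2/L. \tag{8}$$

**The environments.** Let $L$ be the largest multiple of $4m$ not exceeding $D/(2^{14}\epsilon)$. The condition on $\epsilon$ gives $L\ge4md$ and $L\ge D/(2^{15}\epsilon)$. Put
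$$h=\lfloor k/4\rfloor\ge2,\qquad b=\lambda/32,\qquad g=\tfrac12\min\{1,\lambda^2L^{1/p}/D\},\qquad \eta=n^{-3/4}.$$
We take $n$ large with all other parameters fixed. In particular, $\eta\le\min\{g,\Delta\}$ and $mn\ge hL$.

There are $2h$ *key actions* $(i,s)\in\{1,\dots,h\}\times\{0,1\}$, where $i$ is called the layer. There are $2h$ *target actions*, indexed by $\mathbb Z_{2h}$ and grouped into $h$ fixed pairs. Any remaining actions pay the constant $\Delta-g$.

Each key action holds an independent uniform key $K_{i,s}$. A key has a coordinate $K_{i,s}(0)\in\mathbb Z_{2h}$ and bits $K_{i,s}(1),\dots,K_{i,s}(h)$. Define recursively
$$\beta_j=\sum_{i<j}K_{i,\beta_i}(j)\bmod 2,\qquad a^\star=\sum_{i=1}^hK_{i,\beta_i}(0)\bmod 2h .$$
Call $(i,\beta_i)$ the *true* action of layer $i$.

The target $a^\star$ has law $\nu_\Delta$, its partner has law $\nu_{\Delta-\eta}$, and all other targets have law $\nu_0$. Attach to each play $x$ an independent coin $\xi_x\sim\mathrm{Bernoulli}(1/L)$ and an independent uniform sign $\zeta_x$. A key action with key $K$ pays $\Delta-g+\xi_x\zeta_x\phi(K)$, where $\phi$ is a fixed injection from keys to $(0,\frac14]$. When $\xi_x=1$, the action *signals* and reveals its key.

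Assumption 1 holds and $a^\star$ is optimal. Every non-target action has gap $g$.

**The single agent.** Let $\pi$ play each true action in turn until it signals, and then play $a^\star$ forever. Define $\pi$ arbitrarily on other histories. For every choice of keys,
$$S_\pi(mn)\le ghL. \tag{9}$$

**Notation for the network.** Fix a cooperative algorithm. Let $\mathbb P$ be the law of the run with random keys, and let $\bar R$ be the group regret averaged over keys. Let $\mathbb P_0$ be the law when all targets have law $\nu_0$. Let $\mathbb P'$ be the law when the partner of $a^\star$ has law $\nu_\Delta$.

Order the plays by round and then by agent. The *history* before a play consists of all internal randomness and all earlier rewards. The *frontier* is the first layer whose true action has not signalled. If there is none, the run is *complete*. The history determines the frontier and its true action.

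A play of a true action is *useful* if that action has not signalled before. All other plays of non-target actions are *wasted*. Let $U$ and $\Omega$ count the useful and wasted plays.

The *window* consists of the first $M=hL/4$ plays. These fill $M/m\ge d$ whole rounds. Let $H$ count the plays of targets in the window before completion, and let $J$ count those among them in the pair of $a^\star$. Then $H\ge J$ and
$$\bar R\ge g\,\mathbb EU+g\,\mathbb E\Omega+\Delta\,\mathbb E[H-J]. \tag{10}$$

**Step 1: what the history hides.** Fix a history with frontier $f$, and fix all keys except $K=K_{f,\beta_f}$. For $j>f$, the bit $\beta_j$ equals $K(j)$ plus a function of $\beta_{f+1},\dots,\beta_{j-1}$. Likewise, $a^\star$ equals $K(0)$ plus a function of $\beta_{f+1},\dots,\beta_h$. So a uniform $K$ makes $(\beta_{f+1},\dots,\beta_h,a^\star)$ uniform.

The action holding $K$ has not signalled. The likelihood of the history therefore depends on $K$ only through the laws of the targets. Consequently, given any incomplete history:

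- (a) under $\mathbb P$, each $\beta_j$ with $j>f$ is uniform;
- (b) under $\mathbb P_0$, the action $a^\star$ is uniform among the targets;
- (c) under $\mathbb P'$, the two members of any pair are equally likely to be $a^\star$.

**Step 2: the network must complete the chain.** Let $\rho$ be the $\mathbb P$-probability that the run is incomplete after round $n$. Since $\mathrm{KL}(\nu_\Delta\|\nu_{\Delta-\eta})=O(\eta^2)$, the chain rule and Pinsker's inequality bound the total variation distance between $\mathbb P$ and $\mathbb P'$ by some $\delta_n=O(\sqrt{n}\,\eta)$. This tends to zero and does not depend on the algorithm.

By (c), every play has $\mathbb P'(A_x\ne a^\star)\ge(\rho-\delta_n)/2$. All other actions have gap at least $\eta$, so $\bar R\ge mn\eta(\rho-3\delta_n)/2$. As $n\eta\to\infty$, we can fix $n$ so large that every algorithm has either $\bar R\ge2ghL$ or $\rho\le D/(2^{13}L)$.

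Given the keys and the history, a useful play signals with probability $1/L$. So $\mathbb EU/L$ is the expected number of true actions that ever signal, which is at least $h(1-\rho)$. Thus
$$\bar R\ge2ghL\qquad\text{or}\qquad\mathbb EU\ge hL-2^{-13}hD. \tag{11}$$

**Step 3: many plays are wasted or spent on targets.** A *frontier play* is a play of the true action of the current frontier. Let $q_x$ be the probability that the run is incomplete before $x$ and $x$ is not a frontier play.

Consider such a play of a non-target action. If the action lies in a layer beyond the frontier, then (a) shows that the play is wasted with conditional probability at least $\frac12$. Otherwise it is certainly wasted. Summing over the window,
$$\sum_xq_x\le\mathbb EH+2\,\mathbb E\Omega. \tag{12}$$

Call two plays $(u,t)$ and $(w,t')$ in the window *separated* if $|t-t'|<d_{uw}$. The window has at least $d$ rounds, so a play of $u$ is separated from at least $d_{uw}$ and at most $2d_{uw}$ plays of $w$. By minimality of $D$, each play is separated from at least $D$ and at most $2md$ others.

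Let $x$ and $x'$ be separated, with $x$ earlier. Let $E_{xx'}$ be the event that $x$ is a frontier play and $A_{x'}=A_x$. This event occurs if all of the following hold:

- the run is incomplete at the end of the window;
- both plays are frontier plays;
- no coin equals one from $x$ up to, but excluding, $x'$.

Completion needs $h$ coins equal to one, so by Markov's inequality the first condition fails with probability at most $M/(hL)=\frac14$. The third fails with probability at most $md/L\le\frac14$. Hence
$$\mathbb P(E_{xx'})\ge\tfrac12-q_x-q_{x'}.$$

Since $x\not\prec x'$, changing $\xi_x$ does not change $A_{x'}$. Nor does it change $A_x$ or the frontier before $x$. So $E_{xx'}$ is independent of $\xi_x$.

On $E_{xx'}\cap\{\xi_x=1\}$, the play $x$ is the first signal of the action $A_{x'}$. Thus $x'$ is wasted, and at most one $x$ can account for it in this way. Summing over separated pairs,
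$$L\,\mathbb E\Omega\ge\sum_{\{x,x'\}}\mathbb P(E_{xx'})\ge\frac{MD}4-2md\sum_xq_x .$$
With (12) and $4md\le L$, this gives $2L\,\mathbb E\Omega+2md\,\mathbb EH\ge MD/4$. Therefore
$$\mathbb E\Omega\ge hD/64\qquad\text{or}\qquad\mathbb EH\ge\lambda M/16. \tag{13}$$

**Step 4: early plays of targets are costly.** By (b), $\mathbb E_0J=\mathbb E_0H/h\le M/h$. As $h\ge2$, we also have $\mathbb E_0[H-2J]\ge0$.

Consider the keys together with the history stopped at completion or at the end of the window, whichever is first. By the chain rule and (8), the divergence of their law under $\mathbb P_0$ from their law under $\mathbb P$ is at most $(M/h)\,b^2/L=b^2/4$. By Pinsker's inequality, the total variation distance is at most $b/2=\lambda/64$. Since $|H-2J|\le M$,
$$\mathbb E[H-J]=\tfrac12\mathbb EH+\tfrac12\mathbb E[H-2J]\ge\tfrac12\mathbb EH-\lambda M/64 .$$
In the second case of (13), it follows that
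$$\Delta\,\mathbb E[H-J]\ge\Delta\lambda M/64=2^{-13}\lambda^2hL^{1/p}\ge2^{-12}ghD.$$
So in both cases of (13), the last two terms of (10) sum to at least $2^{-12}ghD$.

**Step 5: the first bound.** By (10), (11) and $L\ge D$, we get $\bar R\ge ghL+2^{-13}ghD$. Some choice of keys has at least this regret. Using (9) and $\epsilon L\le2^{-14}D$,
$$\mathrm{Cost}_\epsilon\ge2^{-14}ghD=2^{-15}h\min\{D,\lambda^2L^{1/p}\}\ge c\,k\min\{D,\lambda^2(D/\epsilon)^{1/p}\}.$$

**Step 6: the second bound.** Take $n=2d$, so that all early plays occur, and put $T=2md\le4D^2$. For $0\le i\le\lceil\log_2T\rceil$, let $\mathcal X_i=\{x\in\mathcal X:N_x+1\le k2^i\}$. Then $W\le2\sum_i2^{-i\gamma}|\mathcal X_i|$, so some $i$ has $2^{-i\gamma}|\mathcal X_i|\ge cW/\iota$.

Use the laws in (8) with $L=2^i$ and $b=\frac14$. Give a uniformly chosen action the law $\nu_\Delta$, and all others the law $\nu_0$. For $x\in\mathcal X_i$, consider the chosen action, the internal randomness and the rewards preceding $x$. The divergence of their joint law when all actions have law $\nu_0$ from their actual joint law is at most $(N_x/k)\,b^2/L\le\frac1{16}$. So $A_x$ is optimal with probability at most $\frac1k+\frac14\le\frac12$. Every cooperative algorithm therefore has regret at least $\Delta|\mathcal X_i|/2\ge cW/\iota$ in one of these environments.

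Now let $\pi$ be a single agent that follows the Stage 1 rule in every round. The argument of Appendix A.3 gives
$$S_\pi(T)\le\sum_{t=1}^T6r(t-1)+4kT^2e^{-\iota}\le72(k\iota)^\gamma T^{1/p}+1\le C\iota^{1/2}kD^{1/p}/\lambda .$$
Hence $cW/\iota\le\mathrm{Cost}_\epsilon+2C\iota^{1/2}kD^{1/p}/\lambda$. Step 5 gives $\mathrm{Cost}_\epsilon\ge c\lambda^2kD^{1/p}$. Combining these two inequalities yields $W\le C\lambda^{-3}\iota^{3/2}\,\mathrm{Cost}_\epsilon$.

For $p=2$, all rewards used in this proof lie in $[-1,1]$. ∎
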